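\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\WR}{\mathcal R}
\newcommand{\amin}{\underline a}
\newcommand{\amax}{\overline a}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
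\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Online Resource Allocation with Random Consumption Vectors:\\
Square-Root Regret near Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online resource allocation when each request consumes a random vector
of $d\ge2$ resources. If a random scalar size scales one of finitely many fixed
bundles, \citet{Zhang26a} proves regret $T^{1/2-1/(2p)}$, up to logarithms,
uniformly over capacities, where $p$ measures the mass near an acceptance
cutoff. That paper leaves random consumption vectors open.

We show that no capacity-uniform $o(\sqrt T)$ bound extends to them. If the
reward and two consumptions are independent and uniform on $[1,2]$, and both
capacities equal $\frac32T-T^{5/8}$, then every online policy has regret
$\Omega(\sqrt T)$. For regular densities on convex supports we determine exactly
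when this happens. The worst regret over capacities is $\Theta(\sqrt T)$ if the
support of the consumption-to-reward ratio has a corner exposed by two
nonnegative price vectors, and it is $o(\sqrt T)$ otherwise. It is always
$\Omega(T^{1/2-1/(2d+4)})$, and this floor is attained. On smooth, positively
curved supports it is $\Theta(T^{1/2-1/(4p+2)})$, with no logarithmic gap. The
matching policy solves the fluid relaxation $O(\log T)$ times.
\end{abstract}

\section{Introduction}

In online resource allocation, a decision maker with fixed stocks of several
resources must accept or reject each of $T$ random requests on arrival. Regret
is the expected reward lost relative to a planner who sees all requests in
advance. A static control computed from the fluid relaxation has regret
$O(\sqrt T)$ \citep{TvR98}. Much of the later literature shows that adaptive
policies do better, and the strongest results do so with one bound that holds
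at every initial capacity.

\citet{Zhang26a} proves such a bound when both rewards and sizes are continuous.
Consumption in that model is a random multiple of one of finitely many vectors.
The paper closes by asking about requests whose consumptions of different
resources vary separately.

This paper shows that the restriction to finitely many directions is essential.
With two resources and independent uniform data, there are capacities at which
no policy improves on the order of the static control. We identify the feature
of the distribution that is responsible, and we show that it is the only such
feature within a broad convex class.

\subsection{Literature review}

For finitely supported requests, regret is bounded uniformly over capacities
\citep{AG19,BW20,VB21}. Continuous rewards lead to logarithmic regret under
regularity or non-degeneracy conditions \citep{Lueker98,LY22,Bray24}. Without
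non-degeneracy, \citet{JMZ25} obtain $O((\log T)^2)$ for finitely many
consumption vectors. For the multisecretary problem, \citet{BKK24} show that
polynomially thin mass near a cutoff produces a range of exponents, all below
$1/2$, and \citet{Zhang26b} proves matching logarithmic factors when the support
has a gap. \citet{Zhang26a} obtains the exponent $1/2-1/(2p)$ for several
resources and random scalar sizes.

\citet{CW25} allow random consumption vectors under conditions that make the
fluid dual unique at every capacity. For instance, they obtain $O((\log T)^2)$
regret when consumption lies in $[1,2]^2$ and the reward is independent and
uniform on $[0,1]$. Our main example moves the reward interval to $[1,2]$.

The classical $\Omega(\sqrt T)$ bounds against hindsight let the distribution
change with the horizon \citep{Kleinberg05,AG19}. To our knowledge, no earlier
work gives a single bounded, known distribution whose worst-capacity regret in
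this model has order $\sqrt T$.

\subsection{Main results}

Two examples with two resources illustrate the results. A request has reward
$V$ and consumption $(A_1,A_2)$.

\begin{enumerate}[label=\emph{Example \Alph*.},leftmargin=*,labelindent=1.5em,itemsep=2pt]
\item $(V,A_1,A_2)$ is uniform on the cube $[1,2]^3$.
\item $(V,A_1,A_2)$ is uniform on the ball inscribed in that cube.
\end{enumerate}

A price vector $\lambda$ rejects the requests with $V<\lambda\cdot A$, which form
a cap of the support. The thinnest caps of depth $\eps$ have mass of order
$\eps^3$ in Example~A and $\eps^2$ in Example~B. The scalar-size formula would
therefore suggest the rates $T^{1/3}$ and $T^{1/4}$. The true worst-capacity
rates are
\[
 \Theta(T^{1/2})\ \text{ in Example A},\qquad
 \Theta(T^{2/5})\ \text{ in Example B}.
\]

In Example~A, a hard capacity is $\frac32T-T^{5/8}$ for each resource. The fluid
problem there is non-degenerate: both resources bind, and the dual price is
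unique and positive. The distance to the degenerate capacity $\frac32T$ is also
much larger than the fluctuation of demand. The cause of the loss is the vertex
$(1,2,2)$ of the cube, which a whole segment of prices exposes.

Theorem~\ref{thm:dichotomy} shows that such a \emph{priced corner} is necessary
and sufficient for square-root regret. Every polytope has one when $d\ge2$. In
particular, adding a limit on the number of accepted requests to either running
example of \citet{Zhang26a} raises its worst-capacity regret to
$\Theta(\sqrt T)$, although one of them has polylogarithmic regret without the
limit. Theorem~\ref{thm:floor} gives a polynomial lower bound for every
distribution in our class. Theorem~\ref{thm:round} gives exact rates for smooth
supports and shows that every exponent allowed by that bound occurs.

The mechanism also limits the finite-type theory itself. With $K$ equally likely
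types and uniform rewards, the constant in any $(\log T)^2$ guarantee can be
forced to have order at least $K^3/(\log K)^2$ (Proposition~\ref{prop:types}).

\subsection{Overview of the analysis}

\paragraph{A corner leaves one price direction almost free.}
In Example~A, about $T^{5/8}$ requests must be rejected. The cheapest ones lie
within distance of order $T^{-1/8}$ of the vertex. Tilting the price toward one
resource changes each rejected request by order $T^{-1/8}$. It therefore shifts
the balance between the two resources by order $T^{5/8}T^{-1/8}=\sqrt T$, at a
cost of the same order. The random imbalance of total demand also has order
$\sqrt T$. So the correct tilt is still uncertain at time $T/2$, when half of the
candidates for rejection have already passed.

\paragraph{One norm describes every cap.}
We measure a price change by how far it moves the cutoff hyperplane inside the
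support, relative to the depth of the cap. In this norm the dual objective is
comparable to a quadratic, with constants that do not depend on the cap. This
estimate drives both the lower and the upper bounds.

\paragraph{Without a corner, it is enough to wait.}
Our policy accepts everything while the fluid price cuts off only a tiny cap,
and posts the fluid price otherwise. The unit balls of the norm shrink as the cap
shrinks unless there is a priced corner. This makes both kinds of decision cheap.

\subsection{Further related work}

Several ingredients come from earlier work. Testing a policy's early decisions
against two possible futures is the method of \citet{AG19}, \citet{BKK24}, and
\citet{Zhang26a}. Telescoping the hindsight value is due to \citet{VB21}. The
waiting rule adapts the thresholding of \citet{BW20}, the conservativeness
principle of \citet{BKK24}, and the boundary attraction of \citet{JMZ25}. Our norm
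is modeled on Dikin ellipsoids \citep{NN94} and on the geometry of caps
\citep{BL88}. When inventory is replenished over time, \citet{Chen26} obtain
square-root regret from degeneracy; that model is different from ours.

Section~\ref{sec:model} states the results. Section~\ref{sec:lower} proves the
lower bounds, Section~\ref{sec:upper} proves the upper bounds, and
Section~\ref{sec:conclusion} concludes. The appendices contain the auxiliary
proofs and the examples.

\section{Model, Assumptions, and Main Results}\label{sec:model}

\subsection{Model and worst-capacity regret}

There are $d\ge2$ resources with capacity $b\in\R_+^d$. The requests
$(V_t,A_t)$, $t=1,\dots,T$, are i.i.d.\ from a known distribution on
$[\amin,\amax]^{1+d}$, where $0<\amin\le\amax<\infty$. An online policy, possibly
randomized, sees request $t$ and chooses $x_t\in\{0,1\}$, subject to
$\sum_tA_tx_t\le b$. The benchmark is
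\[
 \OPT(b)=\max\Bigl\{\sum_tV_tx_t:\ \sum_tA_tx_t\le b,\ x\in[0,1]^T\Bigr\}.
\]
The binary hindsight optimum differs from it by at most $d\amax$. Define
\[
 \Reg_T^*(b)=\inf_{\text{policies}}\E\Bigl[\OPT(b)-\sum_tV_tx_t\Bigr],
 \qquad
 \WR_T=\sup_{b\in\R_+^d}\Reg_T^*(b).
\]
The main theorem of \citet{Zhang26a} has a constant that is independent of
capacity, so it is a bound on $\WR_T$ in the scalar-size model.

We write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, the positive
constants $c,C$ and those implicit in $\asymp$ depend only on the distribution.

\subsection{A distributional assumption}

Let $Z=A/V$ be consumption per unit of reward. Its reward-weighted law is
\[
 \nu(F)=\E[V\1\{Z\in F\}],\qquad F\subseteq\R^d\text{ Borel}.
\]
A price $\lambda$ rejects a request exactly when $\lambda\cdot Z>1$. A convex
body is a compact convex set with nonempty interior.

\begin{assumption}[Convex ratio support]\label{ass:convex}
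The support of $\nu$ is a convex body $L\subset(0,\infty)^d$. On $L$, the measure
$\nu$ has a density comparable to $\varphi^\alpha$, where $\alpha\ge0$ and
$\varphi:L\to\R_+$ is bounded, concave, and positive in the interior.
\end{assumption}

The assumption holds whenever $(V,A)$ has a density bounded above and below on a
convex body (Appendix~\ref{app:examples}). It also allows equal rewards, a
resource that counts accepted requests, and densities that vanish at the
boundary.

\begin{definition}[Priced corner]
A point $z^\circ\in L$ is a \emph{priced corner} if there are distinct
$\lambda^0,\lambda^1\in\R_+^d$ such that
\[
 \lambda^i\cdot z^\circ=\max_{z\in L}\lambda^i\cdot z=1,\qquad i=0,1.
\]
\end{definition}

In words, two different prices accept every request, and the same request is
marginal under both.

\begin{definition}[Round support]
The body $L$ is \emph{round} if there are radii $0<a_1\le a_2$ such that every
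boundary point of $L$ lies on the boundary of a ball of radius $a_1$ contained in
$L$, and on the boundary of a ball of radius $a_2$ containing $L$.
\end{definition}

Ellipsoids are round. By Blaschke's rolling theorem, so is every convex body with
$C^2$ boundary and positive curvature.

\subsection{Main regret bounds}

\begin{theorem}[Square-root dichotomy]\label{thm:dichotomy}
Suppose that Assumption~\ref{ass:convex} holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $L$ has a priced corner, then $\WR_T=\Theta(\sqrt T)$.
\item If $L$ has no priced corner, then $\WR_T=o(\sqrt T)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Universal floor]\label{thm:floor}
Under Assumption~\ref{ass:convex}, $\WR_T=\Omega\bigl(T^{1/2-1/(2d+4)}\bigr)$.
\end{theorem}

\begin{theorem}[Exact rate on round supports]\label{thm:round}
Suppose that $\nu$ is supported on a round convex body $L$ and has density
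comparable to $\dist(z,\partial L)^\alpha$, where $\alpha\ge0$. Put
$p=\alpha+(d+1)/2$. Then
\[
 \WR_T=\Theta\bigl(T^{1/2-1/(4p+2)}\bigr).
\]
\end{theorem}

In Theorem~\ref{thm:round}, a cap of depth $\eps$ has mass of order $\eps^p$, so
$p$ plays the role of the active mass exponent of \citet{Zhang26a}. Take
$V\equiv1$, let $L$ be a ball, and vary $\alpha$. This shows that
Theorem~\ref{thm:floor} is sharp and that every exponent in
$[\frac12-\frac1{2d+4},\frac12)$ occurs.

The next three statements are proved in Appendix~\ref{app:examples}.

\begin{corollary}[Independent uniform data]\label{cor:cube}
Let $V,A_1,\dots,A_d$ be independent and uniform on $[1,2]$. If every coordinate
of $b_T$ equals $\frac32T-T^{(d+3)/(2d+4)}$, then
$\Reg_T^*(b_T)=\Theta(\sqrt T)$.
\end{corollary}

\begin{corollary}[Polyhedral supports]\label{cor:poly}
We have $\WR_T=\Theta(\sqrt T)$ in each of the following cases.
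\begin{enumerate}[label=\textup{(\alph*)}]
\item $(V,A)$ has a density bounded above and below on a convex polytope.
\item $A=(1,\beta)$, and $(V,\beta)$ has a density bounded above and below on a
convex polygon.
\end{enumerate}
\end{corollary}

Case (b) is a stochastic knapsack with a cardinality constraint. The pairs
$(V,\beta)$ in Examples~1 and~2 of \citet{Zhang26a} both qualify.

\begin{proposition}[Dependence on the number of types]\label{prop:types}
Let $A$ be uniform on the $N+1$ vectors $a^k=(1,2-k/N)$, $k=0,\dots,N$, and let
$V$ be independent and uniform on $[1,2]$. There is an absolute constant $c>0$
such that, for all large $N$ and $T=N^6$,
\[
 \WR_T\ge c\sqrt T=cN^3 .
\]
\end{proposition}

These instances lie in the regular class of \citet{JMZ25} and \citet{Zhang26a},
where $\WR_T\le C_N(\log(eT))^2$. Thus $C_N=\Omega(N^3/(\log N)^2)$, whatever
policy is used.

\begin{remark}[The hard capacities]
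All lower bounds in Theorems~\ref{thm:dichotomy}--\ref{thm:round} hold for every
large $T$, at capacities with $b_T/T\to\E A$. They therefore respect the scaling
$b_T=\Theta(T)$. The distribution is fixed, but the ratio $b_T/T$ varies with
$T$, as a capacity-uniform guarantee must allow. We do not claim these rates
along a fixed ratio.
\end{remark}

\subsection{Proof roadmap}

\paragraph{Step 1: Regret is disagreement between prices.}
Regret is bounded from both sides by the surplus of the requests on which two
prices disagree. Lemma~\ref{lem:conc} replaces such sums by their means.

\paragraph{Step 2: Disagreement is locally quadratic.}
Lemma~\ref{lem:geom} computes these means, up to constants, in a norm adapted to
the cap.

\paragraph{Step 3: A long unit ball forces regret.}
If a price can move a distance $\Delta$ at dual cost $\gamma$, then
Proposition~\ref{prop:flat} gives regret of order $\Delta^2/\gamma$ once
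$\sqrt T\gamma\ge\Delta$. At a priced corner, $\Delta$ stays of order one as
$\gamma\downarrow0$, so we may take $\gamma=T^{-1/2}$.

\paragraph{Step 4: A short unit ball permits low regret.}
Lemmas~\ref{lem:priced} and~\ref{lem:wait} bound the loss in each phase of our
policy. The phases shrink geometrically, and their losses are summed.

\section{Proof of the Lower Bounds}\label{sec:lower}

\subsection{Prices and disagreement}

This subsection uses only the bounds on $(V,A)$ and the absence of ties,
\begin{equation}\label{eq:noties}
 \Prob(V=\lambda\cdot A)=0\qquad\text{for all }\lambda\in\R^d.
\end{equation}
Assumption~\ref{ass:convex} implies \eqref{eq:noties}. For $\lambda\in\R^d$, set
\[
 x^\lambda=\1\{V\ge\lambda\cdot A\},\qquad
 \rho(\lambda)=\E[Ax^\lambda],\qquad
 g(\lambda)=\E(\lambda\cdot A-V)^+=\int(\lambda\cdot z-1)^+\dd\nu .
\]
The function $g$ is convex and continuously differentiable, with
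$\nabla g(\lambda)=\E A-\rho(\lambda)$. We use two measures of disagreement:
\begin{align*}
 \delta(\mu,\lambda)&=|V-\mu\cdot A|\,\1\{x^\mu\ne x^\lambda\}
 =(V-\mu\cdot A)^+-(V-\mu\cdot A)x^\lambda,\\
 j(\mu,\lambda)&=\min\{|V-\mu\cdot A|,|V-\lambda\cdot A|\}\,\1\{x^\mu\ne x^\lambda\}.
\end{align*}
A subscript $t$ denotes evaluation at request $t$. Their means are
\begin{align*}
 D(\mu,\lambda)&=\E\,\delta(\mu,\lambda)
 =g(\mu)-g(\lambda)-\nabla g(\lambda)\cdot(\mu-\lambda),\\
 J(\mu,\lambda)&=\E\, j(\mu,\lambda)
 =g(\mu)+g(\lambda)-2g\bigl(\tfrac{\mu+\lambda}2\bigr).
\end{align*}
The last identity uses $y^++\bar y^+-(y+\bar y)^+=\min\{|y|,|\bar y|\}\1\{y\bar y<0\}$.
Note that $J$ is symmetric and $0\le J\le D$.

Let $M=2\amax/\amin$ and $Q=[0,M]^d$. For a set $I$ of requests and any
$b\in\R^d$, define
\begin{equation}\label{eq:dual}
 \OPT_I(b)=\min_{\mu\in Q}\Bigl\{\mu\cdot b+\sum_{t\in I}(V_t-\mu\cdot A_t)^+\Bigr\}.
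\end{equation}
For $b\ge0$, this is the fractional hindsight value of $I$. Indeed, it is the LP
dual, and lowering a coordinate $\mu_i>M$ to $M$ leaves every positive part equal
to zero. For any reference price $\lambda$, the objective in \eqref{eq:dual}
equals
\begin{equation}\label{eq:recenter}
 \sum_{t\in I}V_tx_t^\lambda+\mu\cdot\Bigl(b-\sum_{t\in I}A_tx_t^\lambda\Bigr)
 +\sum_{t\in I}\delta_t(\mu,\lambda).
\end{equation}

\begin{lemma}[Relative concentration]\label{lem:conc}
Fix $\kappa\in(0,1)$. Let $s\ge2$, and let $I$ consist of at most $s$ i.i.d.\
requests. With probability at least $1-s^{-2}$,
\[
 \Bigl|\sum_{t\in I}f_t-|I|\,\E f\Bigr|\le\kappa|I|\,\E f+C\log s
\]
holds simultaneously for all $f=\delta(\mu,\lambda)$ and $f=j(\mu,\lambda)$ with
$\mu,\lambda\in Q$. The constant $C$ depends only on $\kappa,d,\amin,\amax$.
\end{lemma}

The proofs of this lemma and the next are in Appendix~\ref{app:aux}.

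\subsection{A norm adapted to the cap}

Suppose that Assumption~\ref{ass:convex} holds. For $\lambda\ge0$, put
\[
 \eps^+(\lambda)=\max_{z\in L}(\lambda\cdot z-1),\qquad
 \eps^-(\lambda)=\max_{z\in L}(1-\lambda\cdot z).
\]
We call $\lambda$ \emph{cutting} if both numbers are positive, and \emph{shallow}
if $0<\eps^+\le\eps^-$. A cutting price satisfies
$\amin/\amax\le\sum_i\lambda_i\le\amax/\amin$. Hence $|\lambda|\asymp1$, and
$\lambda+h\in Q$ whenever $\lambda+h\ge0$ and $|h|\le1$.

For a cutting price, let $\eps=\min\{\eps^+,\eps^-\}$. Let $m$ be the mass of the
cap of depth $\eps$. Thus $m=\nu\{\lambda\cdot z>1\}$ if $\lambda$ is shallow,
and $m=\nu\{\lambda\cdot z<1\}$ otherwise. Define
\[
 S_\lambda=\{z\in L:\lambda\cdot z=1\},\qquad
 \|h\|_\lambda=\frac1\eps\max_{z\in S_\lambda}|h\cdot z| .
\]

\begin{lemma}[Local geometry]\label{lem:geom}
There are constants $r_0\in(0,1]$ and $g_0>0$ such that the following statements
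hold uniformly over cutting prices $\lambda$ and vectors $h\in\R^d$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|h|\le C\|h\|_\lambda$, and
$|h\cdot z|\le C\|h\|_\lambda(\eps+|\lambda\cdot z-1|)$ for all $z\in L$.
\item $m\le C\eps$. If $\lambda$ is shallow, then $g(\lambda)\asymp\eps m$ and
$|\nabla g(\lambda)\cdot h|\le Cg(\lambda)\|h\|_\lambda$.
\item If $\|h\|_\lambda\le r_0$, then
$J(\lambda+h,\lambda)\asymp D(\lambda+h,\lambda)\asymp\eps m\|h\|_\lambda^2$.
For every $h$,
\[
 D(\lambda+h,\lambda)\ge c\,\eps m\min\{\|h\|_\lambda^2,\|h\|_\lambda\}.
\]
\end{enumerate}
Moreover, every $\mu\in Q$ with $0<g(\mu)<g_0$ is shallow.
\end{lemma}

\subsection{A flat price direction forces regret}

The next proposition does not use Assumption~\ref{ass:convex}.

\begin{proposition}[Two-continuation bound]\label{prop:flat}
Assume \eqref{eq:noties}. Let $\Gamma\ge1$, $\lambda\in Q$, $\gamma>0$, and
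$0<\Delta\le\Gamma$. Suppose that a norm $\|\cdot\|$ and a vector $h_0$ satisfy:
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item $\Gamma^{-1}\gamma\|h\|^2\le J(\lambda+h,\lambda)\le D(\lambda+h,\lambda)
\le\Gamma\gamma\|h\|^2$ whenever $\|h\|\le1$;
\item $|h|\le\Gamma\Delta\|h\|$ for all $h$;
\item $\|h_0\|\le1$, $\lambda+h_0\in Q$, and
$\Var(h_0\cdot Ax^\lambda)\ge\Delta^2/\Gamma$.
\end{enumerate}
Then, for every $T\ge2$ with $\Gamma\sqrt T\gamma\ge\Delta$,
\[
 \Reg_T^*\bigl(T\rho(\lambda)\bigr)\ge c\,\frac{\Delta^2}{\gamma}-C\log T,
\]
where $c$ and $C$ depend only on $\Gamma,d,\amin,\amax$.
\end{proposition}

\begin{proof}
Put $b=T\rho(\lambda)$ and
\[
 r=\frac{\Delta}{\Gamma\sqrt T\gamma}\le1,\qquad
 R=T\gamma r^2=\frac{\sqrt T\Delta r}{\Gamma}=\frac{\Delta^2}{\Gamma^2\gamma}.
\]
We will choose a small constant $\eta$ and then a large constant $C_0$. Until the
last step, $c$ and $C$ depend on neither. We may assume that $R\ge C_0\log T$,
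because the claim is trivial otherwise. Since $R\le\sqrt T$, this also makes $T$
large.

\smallskip\noindent\emph{Step 1: Couple two futures.}
Let $I_0$ be the first $\lfloor T/2\rfloor$ requests, and let $I_1,I_2$ be two
independent versions of the remaining requests. Run a given policy on
$I_0\cup I_1$ and on $I_0\cup I_2$ with the same internal randomness. Its
decisions on $I_0$ agree in the two runs. Let $\mu_i=\lambda+h_i$ attain
$\OPT_{I_0\cup I_i}(b)$. The realized regret in run $i$ is
\[
 \mu_i\cdot\Bigl(b-\sum_tA_tx_t\Bigr)
 +\sum_t\bigl[(V_t-\mu_i\cdot A_t)^+-(V_t-\mu_i\cdot A_t)x_t\bigr],
\]
and every term is nonnegative. If $\mu_1$ and $\mu_2$ disagree on a request in
$I_0$, the policy disagrees with one of them. Therefore
\begin{equation}\label{eq:tworuns}
 \text{sum of the two realized regrets}\ \ge\ \sum_{t\in I_0}j_t(\mu_1,\mu_2).
\end{equation}

\smallskip\noindent\emph{Step 2: Choose one quiet and one tilted future.}
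Let $\xi_i=\sum_{t\in I_i}(A_tx_t^\lambda-\rho(\lambda))$ and
$c_1=(4\Gamma^2d\amax^2)^{-1}$. Consider the event
\begin{equation}\label{eq:event}
 |\xi_0|,|\xi_1|<\eta^2\sqrt T,\qquad
 |\xi_2|<\eta\sqrt T,\qquad
 h_0\cdot\xi_2>c_1\eta\Delta\sqrt T .
\end{equation}
We claim that, for large $T$, its probability is at least some $p_\eta>0$,
uniformly over the instances allowed by the hypotheses.

If not, take a sequence of instances with $T\to\infty$ along which the
probability tends to zero. Pass to a subsequence on which the covariance matrix
of $Ax^\lambda$ tends to $\Sigma$ and $h_0/\Delta$ tends to $e$. Then
$|e|\le\Gamma$, $e\cdot\Sigma e\ge1/\Gamma$, and $|\Sigma e|\le d\amax^2\Gamma$.
By the Lindeberg central limit theorem, the vectors $\xi_i/\sqrt T$ converge to
independent $N(0,\Sigma/2)$ vectors. The support of this Gaussian contains $0$
and $v=\frac\eta2\Sigma e/|\Sigma e|$, and $e\cdot v\ge2c_1\eta$. The limiting
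event is thus open and has positive probability. This contradicts the
portmanteau theorem.

From now on we work on the intersection of \eqref{eq:event} with the events of
Lemma~\ref{lem:conc} for $I_0,I_1,I_2$, with $\kappa=\frac12$ and $s=T$. It has
probability at least $p_\eta/2$.

\smallskip\noindent\emph{Step 3: Locate the two hindsight prices.}
Write $\bar D(h)=D(\lambda+h,\lambda)$ and $\zeta_i=\xi_0+\xi_i$. By
\eqref{eq:recenter}, $h_i$ minimizes
\[
 F_i(h)=\sum_{t\in I_0\cup I_i}\delta_t(\lambda+h,\lambda)-h\cdot\zeta_i
 \qquad\text{over }h\in Q-\lambda .
\]
Convexity and (H1) give $\bar D(h)\ge\Gamma^{-1}\gamma\min\{\|h\|^2,\|h\|\}$ for
all $h$. Set $y_i=\|h_i\|/r$. From $F_i(h_i)\le F_i(0)=0$, concentration, (H2),
and $r\le1$, we obtain
\[
 \min\{y_i^2,y_i\}\le Cy_i\frac{|\zeta_i|}{\sqrt T}+\frac C{C_0}.
\]
For small $\eta$ and $C_0\ge\eta^{-4}$, it follows that
\begin{equation}\label{eq:yupper}
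 y_1\le C_2\eta^2,\qquad y_2\le C_2\eta,
\end{equation}
with $C_2$ independent of $\eta$.

For small $\eta$, we also have $h_0\cdot\zeta_2\ge\frac12c_1\eta\Delta\sqrt T$.
The point $h=a\eta rh_0$ with $a=c_1/8$ is feasible, so
\[
 F_2(h_2)\le F_2(h)\le\Gamma\bigl(2a^2-\tfrac12ac_1\bigr)\eta^2R+C\log T
 \le-c\eta^2R .
\]
On the other hand, $F_2(h_2)\ge-|h_2||\zeta_2|\ge-C\eta y_2R$. Hence
\begin{equation}\label{eq:ylower}
 y_2\ge c\eta .
\end{equation}

\smallskip\noindent\emph{Step 4: Bound the disagreement.}
On the $\|\cdot\|$-ball of radius $2C_2\eta r\le1$, the convex function $\bar D$
lies between $0$ and $C\gamma\eta^2r^2$. It is therefore $C\gamma\eta r$-Lipschitz
on the ball of half that radius. By \eqref{eq:yupper}, \eqref{eq:ylower}, and
(H1),
\begin{align*}
 J(\mu_1,\mu_2)
 &=\bar D(h_1)+\bar D(h_2)-2\bar D\bigl(\tfrac{h_1+h_2}2\bigr)\\
 &\ge J(\mu_2,\lambda)-C\gamma\eta r\|h_1\|
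 \ \ge\ (c\eta^2-C\eta^3)\gamma r^2 .
\end{align*}
Fix $\eta$ so that the last coefficient is positive, and then take $C_0$ large.
Concentration shows that the right side of \eqref{eq:tworuns} is at least a
constant multiple of $R$, on an event of probability at least $p_\eta/2$. Realized
regrets are nonnegative and the two runs have the same law. Taking expectations
completes the proof.
\end{proof}

\subsection{Corners and the universal floor}\label{subsec:apply}

Suppose that Assumption~\ref{ass:convex} holds. In both applications we choose
$z^\circ\in L$ and $\lambda^\circ\ge0$ with
$\lambda^\circ\cdot z^\circ=\max_L\lambda^\circ\cdot z=1$, and we set
$\lambda_\eps=(1+\eps)\lambda^\circ$. For small $\eps>0$, this price is shallow
with depth $\eps$. By Lemma~\ref{lem:geom}, (H1) holds for
\[
 \|\cdot\|=\|\cdot\|_{\lambda_\eps}/r_0,\qquad\gamma=g(\lambda_\eps),
\]
with $\Gamma$ independent of $\eps$.

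To verify (H3), we use two facts:
\begin{equation}\label{eq:var}
\begin{gathered}
 \Var(k\cdot A)>0\quad\text{if }k\ne0\text{ and }k\cdot z^\circ=0,\\
 \Var(k\cdot Ax^{\lambda_\eps})\ge\Var(k\cdot A)-C\eps|k|^2\quad\text{for all }k.
\end{gathered}
\end{equation}
For the first, suppose that $k\cdot A=V\,k\cdot Z$ is constant. The constant is
zero because $z^\circ$ is in the support of $Z$. Then $L$ lies in a hyperplane,
which is impossible. The second holds because $\lambda_\eps$ rejects with
probability $O(\eps)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dichotomy}(a)]
Let $z^\circ$ be a priced corner. Put $\lambda^\circ=(\lambda^0+\lambda^1)/2$ and
$k=\lambda^1-\lambda^0$. For $z\in S_{\lambda_\eps}$, the numbers
$1-\lambda^0\cdot z$ and $1-\lambda^1\cdot z$ are nonnegative and sum to
$2\eps/(1+\eps)$. Their difference is $k\cdot z$. Hence
\[
 \|k\|_{\lambda_\eps}\le2\qquad\text{for all small }\eps .
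\]
Take $\Delta=1$, and let $h_0$ be a small fixed positive multiple of $k$. Then
(H2) follows from Lemma~\ref{lem:geom}(i). We have $\lambda_\eps+h_0\in Q$, and
since $k\cdot z^\circ=0$, (H3) follows from \eqref{eq:var}. Thus, for each fixed
$a>0$ and all small $\eps$, Proposition~\ref{prop:flat} gives
\begin{equation}\label{eq:cornerbound}
 \Reg_T^*\bigl(T\rho(\lambda_\eps)\bigr)\ge\frac{c}{g(\lambda_\eps)}-C\log T
 \qquad\text{whenever }\sqrt T\,g(\lambda_\eps)\ge a,
\end{equation}
with $c,C$ depending also on $a$. The function $\eps\mapsto g(\lambda_\eps)$ is
continuous, is positive for $\eps>0$, and vanishes at zero. For large $T$, choose
$\eps$ with $g(\lambda_\eps)=T^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor} and of the lower bound in Theorem~\ref{thm:round}]
The distance to $\partial L$ is concave on $L$, so Assumption~\ref{ass:convex}
holds in both theorems. Let $z^\circ$ be a point of $L$ farthest from the origin,
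and put $\lambda^\circ=z^\circ/|z^\circ|^2$. All coordinates of $\lambda^\circ$
are positive. If $z\in L$ and $\lambda_\eps\cdot z\ge1$, then
\begin{equation}\label{eq:narrow}
 |z-z^\circ|^2\le2|z^\circ|^2-2z\cdot z^\circ\le2\eps|z^\circ|^2 .
\end{equation}
The cap thus has height $O(\eps)$ and width $O(\sqrt\eps)$, and its volume is
$O(\eps^{(d+1)/2})$. Consequently,
\begin{equation}\label{eq:gupper}
 g(\lambda_\eps)\le C\eps^{p+1}
\end{equation}
with $p=(d+1)/2$. In Theorem~\ref{thm:round}, the density on the cap is
$O(\eps^\alpha)$, so \eqref{eq:gupper} holds with $p=\alpha+(d+1)/2$.

Let $\Delta_\eps=\max\{|h|:\|h\|_{\lambda_\eps}\le1\}$, attained at $h^*$. By
\eqref{eq:narrow}, a unit vector orthogonal to $z^\circ$ has
$\|\cdot\|_{\lambda_\eps}$-norm at most $C/\sqrt\eps$. Such a vector exists
because $d\ge2$. Together with Lemma~\ref{lem:geom}(i), this gives
$c\sqrt\eps\le\Delta_\eps\le C$. Comparing $z^\circ$ with a point of
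$S_{\lambda_\eps}$ gives
\[
 |h^*\cdot z^\circ|\le\eps+C\sqrt\eps\,|h^*|\le C\sqrt\eps\,|h^*| .
\]
The direction of $h^*$ therefore approaches the hyperplane orthogonal to
$z^\circ$. By \eqref{eq:var} and compactness,
$\Var(h^*\cdot Ax^{\lambda_\eps})\ge c\Delta_\eps^2$ for small $\eps$. Hence (H2)
and (H3) hold with $\Delta=\Delta_\eps$ and with $h_0$ a small fixed multiple of
$h^*$.

Parallel sections through the interior of a convex body vary continuously. So
$\Delta_\eps/g(\lambda_\eps)$ is continuous for small $\eps>0$, and it is at least
$c\eps^{-(p+1/2)}$. For large $T$, we may choose a small $\eps$ at which this
ratio equals $\sqrt T$. Then $\eps\ge cT^{-1/(2p+1)}$ and
\[
 \frac{\Delta_\eps^2}{g(\lambda_\eps)}=\sqrt T\,\Delta_\eps
 \ge c\sqrt{T\eps}\ge cT^{1/2-1/(4p+2)} .
\]
Proposition~\ref{prop:flat} proves both bounds, since $4p+2=2d+4$ when
$p=(d+1)/2$.
\end{proof}

\section{Matching upper bounds}\label{sec:upper}

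Assumption~\ref{ass:convex} holds throughout this section.

\subsection{A policy that waits}

The policy uses thresholds $\gamma_s\downarrow0$, a constant
$\kappa\in(0,\frac14]$ fixed in Lemma~\ref{lem:wait}, and a large integer
$s_0\ge2/\kappa$. We first describe a virtual policy that may overdraw capacity.
At the start of a phase, suppose that $s\ge s_0$ periods remain and that the
remaining capacity is $B\in\R^d$. Let $\lambda$ be the lexicographically first
minimizer of $\mu\cdot B+s\E(V-\mu\cdot A)^+$ over $Q$. Its optimality condition
is
\begin{equation}\label{eq:fluid}
 (\mu-\lambda)\cdot(B-s\rho(\lambda))\ge0,\qquad\mu\in Q.
\end{equation}
For the next $\lfloor\kappa s\rfloor$ periods, the policy sets $x_t=x_t^q$, where
\[
 q=\begin{cases}
 0,&g(\lambda)\le\gamma_s\quad\text{(a \emph{waiting} phase)},\\
 \lambda,&g(\lambda)>\gamma_s\quad\text{(a \emph{priced} phase)}.
 \end{cases}
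\]
A waiting phase accepts every request. A last phase, which begins when $s<s_0$,
rejects every request. The actual policy copies the virtual one until it would
first overdraw a resource, and it rejects from then on.

Each later virtual acceptance earns at most $\amax$ and adds at least $\amin$ to
the overdraft. Since $\OPT_\emptyset(B)=-M\sum_i(-B_i)^+$, the actual reward is at
least the virtual reward plus $\OPT_\emptyset(B_{\rm end})-\amax$, where
$B_{\rm end}$ is the final virtual capacity.

Let $I$ be the requests in a phase, let $I'$ be all later requests, and put
$B'=B-\sum_{t\in I}A_tx_t$. Define the phase loss
\[
 \ell=\OPT_{I\cup I'}(B)-\sum_{t\in I}V_tx_t-\OPT_{I'}(B').
\]
These losses telescope, so the realized regret is at most $\amax+\sum\ell$. Let
$\hat\mu$ attain $\OPT_{I'}(B')$. Using $\hat\mu$ as a candidate in
$\OPT_{I\cup I'}(B)$ gives
\[
 \ell\le\sum_{t\in I}\bigl[(V_t-\hat\mu\cdot A_t)^+-(V_t-\hat\mu\cdot A_t)x_t\bigr]\le Cs .
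\]
In particular, the last phase costs at most $Cs_0$.

Now fix any other phase and condition on its initial state. Put
$\xi=\sum_{t\in I\cup I'}(A_tx_t^q-\rho(q))$, so that $\E|\xi|^2\le Cs$. By
\eqref{eq:recenter}, $\hat\mu$ minimizes
\begin{equation}\label{eq:expost}
 \sum_{t\in I'}\delta_t(\mu,q)+\mu\cdot(B-s\rho(q)-\xi)\qquad\text{over }\mu\in Q.
\end{equation}
Let $\mathcal G$ be the event that $|\xi|\le s^{3/4}$ and that the conclusion of
Lemma~\ref{lem:conc} holds for $I$ and $I'$. By that lemma and Hoeffding's
inequality, $\Prob(\mathcal G^c)\le Cs^{-2}$. Thus $\mathcal G^c$ contributes
$O(1/s)$ to $\E\ell$. On $\mathcal G$,
\begin{equation}\label{eq:phase}
 \ell\le\sum_{t\in I}\delta_t(\hat\mu,q)\le sD(\hat\mu,q)+C\log s .
\end{equation}

\subsection{The loss in one phase}

\begin{lemma}[Priced phases]\label{lem:priced}
In a priced phase, put $h=\hat\mu-\lambda$.
\begin{enumerate}[label=\textup{(\alph*)}]
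\item On $\mathcal G$, we have $\ell\le2|h||\xi|+C\log s$.
\item On $\mathcal G$, if $D(\hat\mu,\lambda)\ge a|h|^2$ for some $a>0$, then
$\ell\le4|\xi|^2/(as)+C\log s$.
\item If $\lambda$ is not shallow, then $\E\ell\le Cs^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compare $\hat\mu$ with $\lambda$ in \eqref{eq:expost} and use \eqref{eq:fluid}.
This gives $\sum_{t\in I'}\delta_t(\hat\mu,\lambda)\le h\cdot\xi$. Since
$(1-\kappa)|I'|\ge s/2$, concentration yields
\[
 sD(\hat\mu,\lambda)\le2|h||\xi|+C\log s .
\]
With \eqref{eq:phase}, this proves (a). For (b), substitute
$2|h||\xi|\le\frac12sD(\hat\mu,\lambda)+2|\xi|^2/(as)$.

For (c), recall that $g(\lambda)>0$. If $\lambda$ is not cutting, it rejects
almost surely, so $\xi=0$ and (a) applies. Otherwise it accepts with probability
at most $Cm$, and $\E|\xi|^2\le Csm$. Since $Q$ is bounded, Lemma~\ref{lem:geom}
gives $D(\hat\mu,\lambda)\ge c\eps m|h|^2$ and $m\le C\eps$. By (a) and (b),
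\[
 \E\ell\le C\min\{\sqrt{s\eps},1/\eps\}+C\log s\le Cs^{1/3}.\qedhere
\]
\end{proof}

The remaining cases depend on how far a shallow price can move within its local
ball. Define
\[
 w(\gamma)=\sup\bigl\{|h|:\ \lambda\text{ shallow},\ g(\lambda)\le\gamma,\
 \lambda+h\ge0,\ \|h\|_\lambda\le r_0\bigr\},
\]
with $w(0)=0$. This function is nondecreasing, and it is bounded by
Lemma~\ref{lem:geom}(i).

\begin{lemma}[Waiting phases]\label{lem:wait}
There is a choice of $\kappa$, depending only on the distribution, with the
following property. For any thresholds $\gamma_s\downarrow0$, there are numbers
$\omega_s\to0$ such that, in every waiting phase with $s$ large,
$G=g(\hat\mu)$ satisfies on $\mathcal G$
\[
 G\le\omega_s,\qquad
 \ell\le sG+C\log s,\qquad
 sG\le2s\gamma_s+C|\xi|\,w(G)+C\log s .
\]
\end{lemma}

\begin{proof}
The middle bound is \eqref{eq:phase}, since $D(\mu,0)=g(\mu)$. For the other two,
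we may assume that $G>2\gamma_s\ge2g(\lambda)$.

Let $\mu'$ lie on the segment from $\hat\mu$ to $\lambda$, and put
$k=\hat\mu-\mu'$. Convexity gives $g(\mu')\le G$ and
$k\cdot\nabla g(\lambda)\le k\cdot\nabla g(\mu')$. Compare $\hat\mu$ with $\mu'$ in
\eqref{eq:expost}. Using $\rho(0)=\rho(\lambda)+\nabla g(\lambda)$ and
\eqref{eq:fluid}, we get
\[
 \sum_{t\in I'}\bigl[\delta_t(\hat\mu,0)-\delta_t(\mu',0)\bigr]
 \le k\cdot\xi+s\,k\cdot\nabla g(\mu').
\]
By concentration, the left side is at least
$(1-\kappa)^2sG-(1+\kappa)sg(\mu')-C\log s$. Therefore
\begin{equation}\label{eq:waitkey}
 sD(\hat\mu,\mu')\le3\kappa sG+|k||\xi|+C\log s .
\end{equation}

First take $\mu'=\lambda$. The continuous function $\nabla g$ vanishes wherever
$g$ does. By compactness, $|\nabla g(\lambda)|\to0$ as $s\to\infty$, uniformly
over $\lambda\in Q$ with $g(\lambda)\le\gamma_s$. Hence
$D(\hat\mu,\lambda)\ge G-o(1)$. Since $3\kappa<1$ and $|\xi|\le s^{3/4}$,
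\eqref{eq:waitkey} gives $G\le\omega_s$ for a deterministic sequence
$\omega_s\to0$. For large $s$, we have $0<G<g_0$, so $\hat\mu$ is shallow.

Next, convexity and Lemma~\ref{lem:geom}(ii) give
\[
 G/2\le G-g(\lambda)\le\nabla g(\hat\mu)\cdot(\hat\mu-\lambda)
 \le CG\|\hat\mu-\lambda\|_{\hat\mu}.
\]
We can therefore choose $\mu'$ with $\|k\|_{\hat\mu}=r_1$, for a constant
$r_1\in(0,r_0]$. Then $|k|\le w(G)$. Lemma~\ref{lem:geom}(iii), applied at
$\hat\mu$, gives $D(\hat\mu,\mu')\ge J(\mu',\hat\mu)\ge c_2G$, where $c_2$ does not
depend on $\kappa$. Set $\kappa=\min\{c_2/6,1/4\}$. The last bound now follows
from \eqref{eq:waitkey}.
\end{proof}

\subsection{Summation}

\begin{lemma}[No corner]\label{lem:nocorner}
If $L$ has no priced corner, then $w(\gamma)\to0$ as $\gamma\downarrow0$.
\end{lemma}

\begin{proof}
Otherwise there are shallow prices $\lambda_n$ and vectors $h_n$ with
$g(\lambda_n)\to0$, $\lambda_n+h_n\ge0$, $\|h_n\|_{\lambda_n}\le r_0$, and
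$|h_n|\ge c$. Pick $z_n\in S_{\lambda_n}$. Along a subsequence,
$(\lambda_n,h_n,z_n)\to(\lambda,h,z^\circ)$ with $h\ne0$. By
Lemma~\ref{lem:geom},
\[
 g(\lambda_n+h_n)=g(\lambda_n)+\nabla g(\lambda_n)\cdot h_n
 +D(\lambda_n+h_n,\lambda_n)\le Cg(\lambda_n).
\]
Thus $g(\lambda)=g(\lambda+h)=0$, so $\lambda\cdot z\le1$ and
$(\lambda+h)\cdot z\le1$ on $L$. In particular, $\eps^+(\lambda_n)\to0$. Since
$\lambda_n\cdot z_n=1$ and $|h_n\cdot z_n|\le\eps^+(\lambda_n)$, both inequalities
are equalities at $z^\circ$. So $z^\circ$ is a priced corner.
\end{proof}

For round supports we use a quantitative version, proved in
Appendix~\ref{app:aux}.

\begin{lemma}[Round supports]\label{lem:round}
In the setting of Theorem~\ref{thm:round}, $w(\gamma)\le C\gamma^{1/(2p+2)}$. For
every shallow $\lambda$ and every $\mu\in Q$,
\[
 D(\mu,\lambda)\ge c\,g(\lambda)^{p/(p+1)}|\mu-\lambda|^2 .
\]
\end{lemma}

Each phase before the last multiplies the remaining horizon by at most
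$1-\kappa/2$. There are thus $O(\log T)$ phases. For fixed $a>0$, the sum of $s^a$
over these phases is $O(T^a)$. All bounds below are uniform in the initial
capacity.

\paragraph{Completion of the proof of Theorem~\ref{thm:dichotomy}.}
Fix $\eta\in(0,1]$ and set $\gamma_s=\eta/\sqrt s$. Lemmas~\ref{lem:priced}(a)
and~\ref{lem:wait} give $\E\ell\le C\sqrt s$ in every phase with $s\ge s_0$. Hence
$\WR_T=O(\sqrt T)$, which completes part (a).

For part (b), use Lemma~\ref{lem:nocorner} to choose $\gamma>0$ with
$w(\gamma)\le\eta^2$. A waiting phase has
$\E\ell\le2\eta\sqrt s+Cw(\omega_s)\sqrt s+C\log s$, and $w(\omega_s)\to0$. A
priced phase falls into one of three cases.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda$ is not shallow, then $\E\ell\le Cs^{1/3}$.
\item If $\lambda$ is shallow and $g(\lambda)>\gamma$, then
$D(\hat\mu,\lambda)\ge c\gamma|h|^2$ by Lemma~\ref{lem:geom}. Hence
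$\E\ell\le C/\gamma+C\log s$.
\item Suppose that $\lambda$ is shallow and $\gamma_s<g(\lambda)\le\gamma$. If
$\|h\|_\lambda\le r_0$, then $|h|\le\eta^2$. Otherwise, scaling $h$ down to norm
$r_0$ shows that $|h|\le\eta^2\|h\|_\lambda/r_0$, and so
\[
 D(\hat\mu,\lambda)\ge c\gamma_s\|h\|_\lambda\ge\frac{c|h|^2}{\eta\sqrt s}.
\]
Parts (a) and (b) of Lemma~\ref{lem:priced} cover the two possibilities. On
$\mathcal G$, they give $\ell\le2\eta^2|\xi|+C\eta|\xi|^2/\sqrt s+C\log s$.
\end{enumerate}
In all cases, $\E\ell\le C\eta\sqrt s$ for $s\ge s_0(\eta)$, with $C$ independent
of $\eta$. Therefore $\limsup_T\WR_T/\sqrt T\le C\eta$. Letting $\eta\downarrow0$
proves (b). \qed

\paragraph{Completion of the proof of Theorem~\ref{thm:round}.}
Set $\gamma_s=s^{-(p+1)/(2p+1)}$. In a waiting phase, Lemmas~\ref{lem:wait}
and~\ref{lem:round} and Young's inequality give, on $\mathcal G$,
\[
 \ell\le C\Bigl(s\gamma_s+s\bigl(|\xi|/s\bigr)^{(2p+2)/(2p+1)}+\log s\Bigr).
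\]
Since $\E|\xi|^2\le Cs$, this yields $\E\ell\le Cs^{p/(2p+1)}$. In a priced phase
with shallow $\lambda$, Lemma~\ref{lem:priced}(b) applies with
$a=c\gamma_s^{p/(p+1)}=cs^{-p/(2p+1)}$ and gives the same bound. Any other priced
phase costs at most $Cs^{1/3}$, and $1/3<p/(2p+1)$ because $p\ge3/2$. Summing
gives $\WR_T\le CT^{p/(2p+1)}=CT^{1/2-1/(4p+2)}$. \qed

\section{Concluding remarks}\label{sec:conclusion}

With scalar sizes and finitely many types, polynomial mass near the cutoffs
yields a polynomial improvement over $\sqrt T$ at all capacities. With random
consumption vectors it does not. The shape of the support also matters, and a
single priced corner removes the improvement. The hard capacities that we
construct are near a degenerate capacity but are not themselves degenerate.

Two questions remain. The first is whether the corner criterion extends to
nonconvex supports and to mixtures of types that use different subsets of the
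resources. The second is whether the sample-path marginal policy of
\citet{Zhang26a}, which needs no threshold, attains the rate of
Theorem~\ref{thm:round} without logarithmic loss.

\appendix

\section{Auxiliary proofs}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:conc}}

We use the relative Vapnik--Chervonenkis inequalities
\citep[Theorem~5.1]{BBL05}, together with Sauer's lemma, in the following form.
Let $P_n$ be the empirical measure of $n$ i.i.d.\ samples from $P$, and let
$\mathcal C$ be a class of sets of VC dimension $v$. With probability at least
$1-\theta$, every $F\in\mathcal C$ satisfies
\[
 |P_n(F)-P(F)|\le2\sqrt{\max\{P_n(F),P(F)\}\,
 \frac{v\log(2n+1)+\log(8/\theta)}{n}} .
\]
Take $n=|I|$ and $\theta=s^{-2}$. The arithmetic--geometric mean inequality then
gives $n|P_n(F)-P(F)|\le\kappa nP(F)+C\log s$.

For $y\ge0$, each set $\{\delta(\mu,\lambda)>y\}$ or $\{j(\mu,\lambda)>y\}$ is a
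union of two intersections of two halfspaces in $\R^{d+1}$. These sets form a
class whose VC dimension is bounded in terms of $d$. The functions $\delta$ and
$j$ are uniformly bounded for prices in $Q$. Integrating the last inequality over
$y$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:geom}}

Write $u(z)=\lambda\cdot z-1$. We give the proof for $\eps=\eps^+$. In the other
case, exchange the two sides of the hyperplane $\{u=0\}$.

For $z_0,z\in L$ and $t\in(0,1]$, concavity gives
$\varphi(z_0+t(z-z_0))\ge t\varphi(z)$. Hence contraction toward $z_0$ satisfies
\begin{equation}\label{eq:contract}
 \nu\bigl(z_0+t(F-z_0)\bigr)\ge ct^{d+\alpha}\nu(F),\qquad F\subseteq L\text{ Borel}.
\end{equation}

\emph{Part (i).}
The body $L$ contains a fixed ball and $|\lambda|\asymp1$. So
$\eps^++\eps^-\ge c$, and therefore $\eps^-\ge c/2$. Contract the fixed ball by a
small constant factor toward a minimizer of $u$. This gives a ball in $L$ of
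radius at least $c$ whose center $y$ satisfies $u(y)\le-c$. Let $z^+\in L$ satisfy
$u(z^+)=\eps$. Contract the new ball toward $z^+$ by the factor
$\eps/(\eps-u(y))\asymp\eps$. The image has radius $a\ge c\eps$, and its center
$z_0$ lies in $S_\lambda$.

Write $h=h_\perp+\tau\lambda$ with $h_\perp\cdot\lambda=0$. Since
$\lambda\cdot z_0=1$, we have $|\tau|\le|h\cdot z_0|+C|h_\perp|$. So whenever
$S_\lambda$ contains a $(d-1)$-dimensional ball with radius $a$ and center $z_0$,
\begin{equation}\label{eq:disc}
 \eps\|h\|_\lambda\ge|h\cdot z_0|+a|h_\perp|\ge ca|h| .
\end{equation}
This proves $|h|\le C\|h\|_\lambda$.

If $u(z)\ge0$, the segment from $z$ to $y$ meets $S_\lambda$ within distance
$C\eps$ of $z$. Hence
$|h\cdot z|\le\eps\|h\|_\lambda+C\eps|h|\le C\eps\|h\|_\lambda$. If $u(z)<0$, the
segment from $z$ to $z^+$ meets $S_\lambda$ at a point $z'$, and
$z=z'+(|u(z)|/\eps)(z'-z^+)$. The preceding bound, applied to $z'$ and $z^+$,
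gives
\begin{equation}\label{eq:extend}
 |h\cdot z|\le C_1\|h\|_\lambda(\eps+|u(z)|),\qquad z\in L .
\end{equation}

\emph{Part (ii).}
The density is bounded, so $m\le C\eps$. We next show that
\begin{equation}\label{eq:slab}
 \nu\{u\in H\}\asymp m|H|/\eps
 \qquad\text{for every interval }H\subseteq[-\eps/2,\eps/2],
\end{equation}
where $|H|$ is the length of $H$. Let $H'\subseteq[-\eps,\eps]$ have the same
length as $H$, and let $v$ and $v'$ be the midpoints of $H$ and $H'$. The number
$\frac43(v-\frac14v')$ lies in $[-\eps,\eps]$, so it equals $u(z_1)$ for some
$z_1\in L$. Contraction toward $z_1$ by the factor $\frac14$ maps
$L\cap\{u\in H'\}$ into $L\cap\{u\in H\}$. By \eqref{eq:contract},
\[
 \nu\{u\in H\}\ge c\,\nu\{u\in H'\}.
\]
Covering $[0,\eps]$ by at most $2\eps/|H|$ intervals $H'$ proves the lower bound
in \eqref{eq:slab}. If $|H|\le\eps/2$, then $[0,\eps/2]$ contains at least
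$\eps/(4|H|)$ nonoverlapping intervals of length $|H|$. By the same comparison,
each carries mass at least $c\,\nu\{u\in H\}$. This proves the upper bound, and a
longer $H$ can be split in two.

For shallow $\lambda$, we have $g(\lambda)\le\eps m$, and \eqref{eq:slab} with
$H=[\eps/4,\eps/2]$ gives $g(\lambda)\ge c\eps m$. The bound on
$\nabla g(\lambda)\cdot h=\int_{u>0}h\cdot z\dd\nu$ follows from
\eqref{eq:extend}.

\emph{Part (iii).}
Set $r_0=\min\{1,1/(4C_1)\}$, and let $r=\|h\|_\lambda\le r_0$. Let $W\subseteq L$
be the set on which $u$ and $u+h\cdot z$ have opposite signs. Then
\[
 D(\lambda+h,\lambda)=\int_W|u+h\cdot z|\dd\nu,\qquad
 J(\lambda+h,\lambda)=\int_W\min\{|u|,|u+h\cdot z|\}\dd\nu .
\]
On $W$, we have $|u|+|u+h\cdot z|=|h\cdot z|$. By \eqref{eq:extend}, this is at
most $2C_1r\eps\le\eps/2$. Thus \eqref{eq:slab} gives $D\le C\eps mr^2$.

For the lower bound, choose $z_1\in S_\lambda$ and $\sigma\in\{-1,1\}$ with
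$\sigma h\cdot z_1=r\eps$. The set
\[
 F=\{z\in L:\ r\eps/8\le-\sigma u(z)\le r\eps/4\}
\]
has mass at least $cmr$ by \eqref{eq:slab}, and $|h\cdot z|\le2C_1r\eps$ on $F$.
Contract $F$ toward $z_1$ by the factor $t=1/(2+4C_1)$. On the image,
\[
 \sigma h\cdot z\ge r\eps/2,\qquad tr\eps/8\le-\sigma u\le r\eps/4 .
\]
So the image lies in $W$, and the integrand of $J$ is at least $cr\eps$ there. By
\eqref{eq:contract}, $J\ge c\eps mr^2$. Since $J\le D$, both are comparable to
$\eps mr^2$. The bound for general $h$ follows because $D(\lambda+th,\lambda)/t$
is nondecreasing in $t>0$.

Finally, a price $\mu\in Q$ with $g(\mu)>0$ has $|\mu|\ge c$. If it is not
shallow, then $\eps^+\ge\frac12(\eps^++\eps^-)\ge c$. The function $g$ is
continuous and positive on the compact set $\{\mu\in Q:\eps^+(\mu)\ge c\}$. Take
$g_0$ to be its minimum there. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Let $\mu\in Q$ and $e=\max\{\eps^+(\mu),0\}$. For small $e>0$, the cap of $\mu$
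lies between the caps of the inner and outer tangent balls at its apex. It is thus
contained in a cylinder of height $Ce$ and radius $C\sqrt e$, and it lies within
distance $Ce$ of $\partial L$. It also contains a cylinder of height $ce$ and
radius $c\sqrt e$ at distance at least $ce$ from both $\partial L$ and the cutting
hyperplane. Therefore
\begin{equation}\label{eq:roundg}
 g(\mu)\asymp e^{1+\alpha+(d+1)/2}=e^{p+1}.
\end{equation}
By compactness, \eqref{eq:roundg} holds on all of $Q$.

Let $\lambda$ be shallow with depth $\eps$. For small $\eps$, the inner ball shows
that $S_\lambda$ contains a $(d-1)$-dimensional ball of radius $c\sqrt\eps$. By
\eqref{eq:disc},
\begin{equation}\label{eq:roundnorm}
 |h|\le C\sqrt\eps\,\|h\|_\lambda .
\end{equation}
For $\eps$ bounded away from zero, this follows from Lemma~\ref{lem:geom}(i).
Together, \eqref{eq:roundg} and \eqref{eq:roundnorm} give the bound on $w$.

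Now put $h=\mu-\lambda$ and $D=D(\mu,\lambda)$. By \eqref{eq:roundg}, it remains to
show that $D\ge c\eps^p|h|^2$. If $\|h\|_\lambda\le1$, this follows from
Lemma~\ref{lem:geom}(iii) and \eqref{eq:roundnorm}. Suppose that
$\|h\|_\lambda>1$. Lemma~\ref{lem:geom} gives
\begin{equation}\label{eq:far}
 \eps^{p+1}\|h\|_\lambda\le CD,\qquad
 g(\mu)=D+g(\lambda)+\nabla g(\lambda)\cdot h\le CD .
\end{equation}
Let $z^+$ be the apex of the cap of $\lambda$, let $n=\lambda/|\lambda|$, and let
$h_\perp$ be the component of $h$, equivalently of $\mu$, orthogonal to $n$. The
ball with radius $a_1$ and center $z^+-a_1n$ lies in $L$. Maximizing $\mu\cdot z$
over it gives
\[
 e\ge\mu\cdot z^+-1+a_1(|\mu|-\mu\cdot n)\ge h\cdot z^++c|h_\perp|^2 .
\]
Also $|h|\le C(|h_\perp|+|h\cdot z^+|)$, because $\lambda\cdot z^+\ge1$. Since $h$
is bounded, these two inequalities and Lemma~\ref{lem:geom}(i) yield
\[
 |h|^2\le C(e+|h\cdot z^+|)\le C(e+\eps\|h\|_\lambda).
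\]
Multiply by $\eps^p$ and use $\eps^pe\le\eps^{p+1}+e^{p+1}$. By \eqref{eq:roundg}
and \eqref{eq:far}, we obtain $\eps^p|h|^2\le CD$. \qed

\section{Verification of the examples}\label{app:examples}

Suppose that $(V,A)$ has a density bounded above and below on a convex body in
$(0,\infty)^{1+d}$. The projective map $(v,a)\mapsto(1/v,a/v)$ is a diffeomorphism
of $\{v>0\}$ that sends segments to segments. So $(1/V,Z)$ also has a density
bounded above and below on a convex body. The set $L$ is the projection of that
body, and the density of $\nu$ is comparable to the length of the fiber over $z$.
This length is concave, so Assumption~\ref{ass:convex} holds.

In Example~B, the image of the ball is an ellipsoid. Thus $L$ is an ellipse, and
the fiber length is comparable to $\dist(z,\partial L)^{1/2}$.
Theorem~\ref{thm:round} applies with $p=2$ and gives $\WR_T=\Theta(T^{2/5})$.

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
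Let $\lambda^\circ=(1,\dots,1)/(2d)$. The point $z^\circ=(2,\dots,2)$ is a priced
corner, exposed by $\lambda^\circ\pm(1,-1,0,\dots,0)/(2d)$. The price
$\lambda_\eps=(1+\eps)\lambda^\circ$ rejects exactly when
\[
 (V-1)+\frac{1+\eps}{2d}\sum_{i=1}^d(2-A_i)<\eps .
\]
For small $\eps$, this is a simplex of volume comparable to $\eps^{d+1}$, and
$g(\lambda_\eps)\asymp\eps^{d+2}$. By symmetry, every coordinate of
$\rho(\lambda_\eps)$ equals $\frac32-y(\eps)$, where $y$ is continuous and
$y(\eps)\asymp\eps^{d+1}$. Choose $\eps$ with $y(\eps)=T^{-(d+1)/(2d+4)}$. Then
$T\rho(\lambda_\eps)=b_T$ and $g(\lambda_\eps)\asymp T^{-1/2}$. The lower bound
follows from \eqref{eq:cornerbound}, and the upper bound follows from
Theorem~\ref{thm:dichotomy}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
In case (a), Assumption~\ref{ass:convex} holds by the discussion above, and $L$ is
a polytope. In case (b), $Z=(1/V,\beta/V)$ has a density bounded above and below
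on a convex polygon. Every nonzero $\lambda\ge0$ attains its maximum over $L$ at
one of finitely many vertices, and this maximum is positive. Since $d\ge2$, two
nonproportional such vectors share a maximizing vertex. After scaling both maxima
to one, that vertex is a priced corner.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:types}]
We apply Proposition~\ref{prop:flat} with $\amin=1$, $\amax=2$, and
\[
 \lambda=\Bigl(\frac12+\frac3{8N},\ \frac14\Bigr),\qquad
 \|h\|=24N\max\{|h\cdot a^0|,|h\cdot a^1|\},\qquad
 h_0=\frac{(2,-1)}{24}.
\]
There are no ties, and $\lambda\cdot a^k=1+(3-2k)/(8N)$. Let $\|h\|\le1$. Since
$a^k=ka^1-(k-1)a^0$, for $k\ge2$ we have
\[
 |h\cdot a^k|\le\frac{2k-1}{24N}\le\frac{2k-3}{8N}.
\]
So $\lambda+h$ accepts every request of type $k\ge2$, and the cutoffs of types
$0$ and $1$ remain in $[1,2]$. On this ball $g$ is exactly quadratic, and
\[
 D(\lambda+h,\lambda)=2J(\lambda+h,\lambda)
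 =\frac{(h\cdot a^0)^2+(h\cdot a^1)^2}{2(N+1)} .
\]
This gives (H1) with $\gamma=N^{-3}$ and an absolute constant $\Gamma$. The
coordinates of $h$ are $h^{(2)}=N(h\cdot a^0-h\cdot a^1)$ and
$h^{(1)}=h\cdot a^0-2h^{(2)}$. Hence $|h|\le\|h\|$, which is (H2) with $\Delta=1$.
Finally, $h_0\cdot a^k=k/(24N)$, so $\|h_0\|=1$ and $\Var(h_0\cdot A)\ge c$. Also
$\lambda+h_0\in Q$, and $\lambda$ rejects with probability $O(N^{-2})$. Thus (H3)
holds for large $N$. At $T=N^6$, the regret is at least $cN^3-C\log N$.
\end{proof}

\end{document}
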